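# Query Answering under Matching Dependencies without Transitivity: Dichotomies for Plain Sets and Inclusive Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching dependencies (MDs) specify which values must be merged when other values are similar. A resolved answer is one that holds in every cleaned instance with the fewest changes. The known dichotomy for the complexity of resolved answers covers two MDs and needs a transitive similarity, which the usual measures are not. We prove two dichotomies without transitivity. Both concern projections on one attribute, and MDs between two distinct relations with disjoint right-hand sides.

The first fixes a *generic* similarity, such as Jaccard or cosine with a threshold. It covers *plain* sets of MDs. These may have any size and contain cycles, but they have no self-loops and obey one restriction on comparing changeable attributes. Every plain set is either in PTIME or NP-hard under Turing reductions, and the criterion is decidable. The tractable cases are solved by linear programming.

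The second varies the similarity, for linear pairs whose second premise includes the first. All such pairs are tractable if the similarity has finite *height* and meets an effectiveness condition. If the height is infinite, one fixed pair is hard, with similarities supplied as a table. For edit distance with any positive threshold, no table is needed.

## 1 Introduction

Two data sources often describe one entity by different values. Entity resolution finds these descriptions and merges them. Matching dependencies [4] specify this declaratively. For example,

$$R[\mathit{Phone}]\approx S[\mathit{Phone}]\to R[\mathit{Addr}]\doteq S[\mathit{Addr}]$$

requires tuples with similar phone numbers to receive a common address. In the semantics of Gardezi, Bertossi and Kiringa [6], the rules are enforced repeatedly, with arbitrary common values, until nothing remains to be merged. The outcomes with the fewest changes are the *minimally resolved instances* (MRIs). The *resolved answer problem* (RAP) asks whether an answer holds in all of them.

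Gardezi and Bertossi [5] began the classification of RAP. They give an easy/hard dichotomy for *linear pairs*, in which one MD feeds another. They assume disjoint right-hand sides and a transitive similarity. They note that most practical measures are not transitive, and suggest, without pursuing it, that their algorithms remain useful when transitivity nearly holds. The sequel [1] proves hardness for a family of longer acyclic sets. It also shows that the criterion for pairs fails for some non-transitive similarity.

This leaves two questions. Which sets of MDs are tractable under the measures actually in use? How far can transitivity be relaxed? Our contributions, for MDs between two distinct relations with disjoint right-hand sides, are as follows.

1. For generic similarities we prove a decidable dichotomy for all plain sets (Theorem 2). This class contains the linear pairs of the dichotomy in [5]. It bounds neither the number of MDs nor the length of their paths and cycles.

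2. We give a syntactic condition, *regularity*, whose failure makes a plain set hard (Theorem 1). In particular, every plain set with a cycle is hard.

3. We show that regular sets give rise to valued constraint satisfaction problems. Their domains grow with the data, yet four candidate values per merge determine the complexity.

4. For inclusive pairs we identify the property that can replace transitivity, namely finite height (Theorem 3). The tractable direction needs an effectiveness condition, and the hard direction in general takes a table of similarities as input.

Item 3 relies on a theorem of Thapper and Živný [9]. Valued constraints were previously applied to another database problem, resilience, in [2]. Height adapts the semi-ladder index of [3]. The device of filling irrelevant attributes with a constant comes from [5].

Section 2 fixes the notation. Section 3 treats irregular sets, and Section 4 treats regular ones. Section 5 classifies similarities, and Section 6 concludes. Proofs are in the appendix.

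## 2 Preliminaries

There are two distinct predicates, $R$ and $S$. All attributes range over an infinite domain $U$ with a reflexive, symmetric relation $\approx$. We assume that $n$ distinct values can be produced in time polynomial in $n$. Tuples have identifiers, so two tuples may carry the same values. A *cell* is a tuple together with one of its attributes.

An MD has the form

$$m:\ \bigwedge_i R[A_i]\approx S[B_i]\ \to\ \bigwedge_j R[C_j]\doteq S[E_j],$$

with both sides non-empty. The conjuncts on the left are its *atoms*. The MD *reads* the attributes on the left and *writes* those on the right. Given a finite set $M$ of MDs, an attribute is *changeable* if some MD writes it. The *MD-graph* has an edge from $m$ to $m'$ when $m'$ reads an attribute written by $m$. A *linear pair* $(m_1,m_2)$ has the single edge $m_1\to m_2$.

We say that $m$ *matches* tuples $(r,s)$ if all its atoms hold for them. It then *links* the cells $(r,C_j)$ and $(s,E_j)$. A *link class* is a connected component, with at least two cells, of the graph of all links. The next definition restates the semantics of [5, 6].

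**Definition 1.** A *step* gives each link class a common value. That value is arbitrary if the class holds two different values, and is the old value otherwise. Other cells do not change.

An instance is *stable* if each link class holds one value. A *run* from $D$ is a sequence of steps ending in a stable instance, called a *resolved instance* of $D$. An *MRI* is a resolved instance that differs from $D$ in the fewest cells. □

**Definition 2** [5]. A value $a$ is a *resolved answer* for attribute $A$ if it occurs in column $A$ of every MRI. The set $M$ is *easy* if, for each $A$, this can be decided in polynomial time from $D$ and $a$. It is *hard* if, for some $A$, the problem is NP-hard under Turing reductions. □

Throughout, different MDs write disjoint sets of attributes. The $\doteq$-conjuncts divide the changeable attributes into connected components, which we call *sorts* (the R-components of [5]). Each sort $\sigma$ has one *writer* and contains attributes of both predicates. A *$\sigma$-cell* is a cell whose attribute is in $\sigma$.

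## 3 On the Complexity of RAP for Generic Similarities

### 3.1 Generic similarities

**Definition 3.** A similarity is *generic* if it is decidable in polynomial time and satisfies the following.

- (G1) Given a finite graph, one can compute in polynomial time distinct values for its vertices that are similar exactly when the vertices are adjacent.
- (G2) For every finite set of values, some value is dissimilar to all of them. □

**Lemma 1.** Jaccard, Dice and cosine similarity on non-empty finite sets of tokens, from an infinite vocabulary, are generic for every rational threshold $0<\theta<1$. □

### 3.2 Plain sets and regular sets

There are four kinds of atoms:

- a *guard atom* compares two unchangeable attributes;
- a *one-sided atom* compares a changeable attribute with an unchangeable one;
- an *aligned atom* compares two attributes of the same sort;
- a *cross atom* compares attributes of two different sorts.

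The *guard* $g(m)$ is the set of guard atoms of $m$. For a sort $\sigma$, we write $g(\sigma)$ for the guard of its writer. Let $X(m)$ be the set of unordered pairs of sorts compared by the cross atoms of $m$. An MD with only guard atoms is a *source*, and the sorts it writes are *source sorts*.

**Definition 4.** A set of MDs with disjoint right-hand sides is *plain* if no MD reads an attribute that it writes, and every cross atom compares two source sorts. □

Every linear pair with disjoint right-hand sides is plain, because its first MD is a source.

**Definition 5.** The *regular* MDs of a plain set are defined inductively. An MD $m$ is regular if it has no one-sided atom, and each sort it reads has a regular writer $w$ with $g(w)\subseteq g(m)$ and $X(w)\subseteq X(m)$. A plain set is regular if all its MDs are. □

Sources are regular. By induction, a regular MD has a non-empty guard and lies on no cycle.

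**Example 1.** Consider

$$m_1:\ R[K]\approx S[K]\to R[A]\doteq S[F],$$
$$m_2:\ R[K]\approx S[K]\wedge R[A]\approx S[B]\to R[C]\doteq S[E].$$

This pair is on the easy side of the criterion in [5]. It is irregular, because $R[A]\approx S[B]$ is one-sided. Replacing $S[B]$ by $S[F]$ makes it regular. □

**Theorem 1.** For a generic similarity, every plain set that is not regular is hard. □

The proof uses three mechanisms. Two merges may select values that are similar to each other. Two merges may attach the same third tuple to incompatible partners. Finally, an early merge can be undone only if a later link class holds different values.

## 4 A Valued-CSP Connection

### 4.1 The choice problem

Let $M$ be regular. For a guard $g$, a *$g$-component* of $D$ is a connected component, with at least one edge, of the graph of pairs $(r,s)$ satisfying $g$. These components never change. If $h\subseteq g$, each $g$-component lies in one $h$-component.

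**Definition 6.** A *variable* is a pair $x=(\sigma,K)$, where $\sigma$ is a source sort and $K$ is a $g(\sigma)$-component. Its cells are the $\sigma$-cells of $K$. Its *candidates* are the values in those cells. If there are at least two, we add a new candidate $\bot_x$, dissimilar to all other values under consideration.

A *gate* is a pair $(m,K)$, where $m$ is not a source and $K$ is a $g(m)$-component. It determines one variable for each sort occurring in $X(m)$. Given values for the variables, the gate is *on* if every pair in $X(m)$ receives similar values. Otherwise it is *off*.

If the gate is on, it has one *group* for each sort $\rho$ written by $m$, consisting of all $\rho$-cells of $K$. If it is off, its groups are the link classes that $m$ creates within $K$ in the initial instance. □

**Lemma 2.** Let $M$ be regular.

(a) In a resolved instance, each variable holds one value, each resulting group holds one value, and all other cells are unchanged.

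(b) Giving each variable a candidate, and each resulting group a value that it initially contains, produces a resolved instance. □

This leads to an optimization problem, $\mathit{Choice}(M)$. Its input has three parts:

- a *skeleton*, which lists tuples and the guard atoms holding for each pair, and so determines the variables and gates;
- disjoint non-empty sets of candidates for the variables, with a similarity graph on them;
- a *cost* for each candidate and a *penalty* for each gate, all non-negative integers in unary.

The task is to minimize the cost of the chosen candidates plus the penalties of the gates that are on.

**Lemma 3.** Let $M$ be regular and $\approx$ generic.

(a) If $\mathit{Choice}(M)$ is in PTIME, then $M$ is easy.

(b) From an input of $\mathit{Choice}(M)$ one can build, in polynomial time, an instance with the following property. A candidate of a variable $(\sigma,K)$ is a resolved answer for any given attribute of $\sigma$ iff every optimal assignment chooses it. □

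**Example 2.** Let $\tau,\sigma_1,\sigma_2$ be source sorts with guards $\{G_0\}$, $\{G_0,G_1\}$ and $\{G_0,G_2\}$. Let a fourth MD have guard $\{G_0,G_1,G_2\}$ and two cross atoms, comparing $\tau$ with $\sigma_1$ and with $\sigma_2$.

In each $\{G_0\}$-component, try every candidate for $\tau$. Each remaining variable then has a binary choice: its cheapest candidate similar to that value, or its cheapest dissimilar one. A penalty is paid when a $\sigma_1$-variable and a $\sigma_2$-variable of one gate both choose "similar". After reversing the two choices for $\sigma_2$, this is a minimum cut problem. Hence the set is easy. □

**Lemma 4.** Let $M$ be regular and $\approx$ generic. If a cross atom compares sorts whose guards are incomparable under inclusion, then $M$ is hard. □

### 4.2 Valued constraints and a dichotomy result

A *valued language* $\Gamma$ is a finite set of functions from tuples over a finite set of labels to $\mathbb Q\cup\{\infty\}$. A relation is treated as a $\{0,\infty\}$-valued function. The problem $\mathrm{VCSP}(\Gamma)$ is to label a set of nodes so as to minimize a given sum of functions from $\Gamma$.

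A *fractional polymorphism* is a probability distribution on $k$-ary operations $f$ on labels such that

$$\mathbb E\,\varphi(f(\bar x_1,\dots,\bar x_k))\le \tfrac1k\sum_i\varphi(\bar x_i)$$

for all $\varphi\in\Gamma$ and all tuples $\bar x_i$, with $f$ applied coordinatewise. We say that $\Gamma$ satisfies **(W)** if there are idempotent operations $f_3,f_4$, each with positive probability in some fractional polymorphism, such that

$$f_3(y,x,x)=f_3(x,y,x)=f_3(x,x,y)=f_4(y,x,x,x)=\dots=f_4(x,x,x,y).$$

This condition can be decided by solving finitely many linear programs. We use the following published result.

**Fact** [9, Theorem 3.3 and Section 3.4; 7]. Suppose $\Gamma$ contains all singleton unary relations and an injective finite-valued unary function. If (W) holds, the $(2,3)$ Sherali–Adams linear program gives the exact optimum of every instance of $\mathrm{VCSP}(\Gamma)$. Otherwise $\mathrm{VCSP}(\Gamma)$ is NP-hard. □

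The condition in [9] asks for weak near-unanimity operations of all arities at least three. Its equivalence with (W) is proved in [7].

Assume now that every cross atom of the regular set $M$ compares sorts with comparable guards. For a set $F$ of source sorts, let $\mathit{Choice}_F(M)$ be the restriction in which variables of sorts outside $F$ have one candidate. Given $d$, put $d_\sigma=d$ for $\sigma\in F$, and $d_\sigma=1$ otherwise.

For a guard $g$ of $M$, let $\Sigma_g$ be the set of source sorts $\sigma$ with $g(\sigma)\subseteq g$. A *type* $(g,T)$ gives a relation $T(\sigma,\tau)$ between $[d_\sigma]$ and $[d_\tau]$ for each pair $\{\sigma,\tau\}\subseteq\Sigma_g$ compared by a cross atom of $M$. A *label* $(g,T,\alpha)$ also selects an index $\alpha(\sigma)\in[d_\sigma]$ for each $\sigma\in\Sigma_g$.

**Definition 7.** The language $\Gamma^F_d$ consists of the functions below. There is one function of kinds (i)–(iv) for each type $(g,T)$ and each choice of the parameters shown. It is infinite when its first argument has another type.

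- (i) The relation "$\alpha(\sigma)\in B_\sigma$ for all $\sigma$", for non-empty sets $B_\sigma\subseteq[d_\sigma]$.
- (ii) The 0/1 indicator of $\alpha(\sigma)=i$.
- (iii) For a non-source $m$ with guard $g$, the 0/1 indicator that $\alpha$ satisfies $T$ on all pairs in $X(m)$.
- (iv) For a guard $h\subseteq g$ of $M$, the binary relation "the second label is the restriction of the first to $h$ and $\Sigma_h$".
- (v) One injective function $\nu(g,T,\alpha)=k_{g,T}+\sum_\sigma(d+1)^{j(\sigma)}\alpha(\sigma)$, where $j$ numbers the sorts and the integers $k_{g,T}$ are far apart.

We write $\Gamma(M)$ for $\Gamma_4^F$ when $F$ contains all source sorts. □

**Lemma 5.** Under the assumption above, $\mathit{Choice}_F(M)$ is in PTIME if $\Gamma_4^F$ satisfies (W), and is NP-hard otherwise. □

**Theorem 2.** Let $\approx$ be generic and let $M$ be a plain set of MDs between two distinct predicates. Then $M$ is easy if all of the following hold, and hard otherwise:

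1. $M$ is regular;
2. every cross atom compares sorts with comparable guards;
3. $\Gamma(M)$ satisfies (W).

These conditions are decidable and do not depend on which generic similarity is used. □

In several cases the criterion is purely syntactic.

**Corollary 1.** Let $\approx$ be generic.

(a) A plain set without cross atoms is easy if it is regular, and hard otherwise.

(b) A linear pair with disjoint right-hand sides is easy if every atom of $m_1$ occurs in $m_2$ and $m_2$ has no one-sided atom. Otherwise it is hard.

(c) A plain set whose MD-graph has a cycle is hard. □

## 5 Relaxing Transitivity

We now let the similarity vary. A linear pair with disjoint right-hand sides is *inclusive* if every atom of $m_1$ occurs in $m_2$. These pairs are the basic easy case in [5]. Example 1 shows that their tractability needs a hypothesis on $\approx$.

**Definition 8.** A *staircase* of length $n$ consists of values $x_1,\dots,x_n,y_1,\dots,y_n$ with $x_i\approx y_i$ for all $i$, and $x_i\not\approx y_j$ for $i<j$. The *height* of $\approx$ is the supremum of the lengths of staircases lying in one connected component of $(U,\approx)$. □

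A staircase is a semi-ladder [3] of the complementary relation.

**Example 3.** A similarity is transitive exactly when its height is 1. If pairs are deleted from an equivalence relation, at most $t$ at each value, the height is at most $t+1$. In contrast, equality together with one wildcard value similar to everything has infinite height. □

An arbitrary relation need not be computable, so we need two conventions.

The *pattern* of a tuple of values over a finite set $Y$ records its equalities and similarities, internally and with members of $Y$. We call $\approx$ *searchable* if it is decidable in polynomial time and, for each fixed $k$, representatives of all patterns of $k$-tuples can be listed in time polynomial in the size of $Y$ and the number of patterns. Equality is searchable.

An instance is *given by a table* if the values of attributes occurring only in guard atoms are omitted. The input states instead which guard atoms hold for each pair of tuples. The table is promised to come from an actual instance.

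Let $M^*$ be the pair of Example 1 with four more guard atoms $R[G_i]\approx S[G_i]$, $1\le i\le4$, in $m_2$.

**Theorem 3.**

(a) If $\approx$ is searchable and has finite height, every inclusive pair is easy, whether or not instances are given by tables.

(b) If $\approx$ has infinite height, the inclusive pair $M^*$ is hard on instances given by tables. It is hard on ordinary instances if induced paths of length $n$ in $(U,\approx)$ can be computed in time polynomial in $n$. □

The last condition holds for edit distance at most $k$, for every $k\ge1$, using the strings $0^{ik}$. It also holds for $|x-y|\le\theta$ on the rationals, with rational $\theta>0$, using the multiples of $\theta$.

## 6 Conclusions

For generic similarities, resolved query answering under a plain set is either hard or solvable by linear programming. For inclusive pairs and searchable similarities, transitivity can be weakened to finite height. With instances given by tables, it can be weakened no further unless P = NP.

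We have not classified MDs within a single relation, overlapping right-hand sides, self-loops, or cross atoms on non-source sorts. Theorem 2 also does not cover rules that mix equality with a generic similarity, or edit distance with a fixed absolute threshold.

## Appendix: Auxiliary Results and Proofs

Three facts follow directly from Definition 1.

- **(F1)** The link classes of a sort $\sigma$ correspond to the non-trivial connected components of its writer's match graph. Each consists of all $\sigma$-cells of its component.
- **(F2)** If all $\sigma$-cells hold one value, they never change.
- **(F3)** Two tuples of one predicate that have identical values keep identical values, since they match the same tuples.

**Proof of Lemma 1.** Two sets of size $\ell$ are similar iff they share at least $\theta'\ell$ tokens. Here $\theta'=2\theta/(1+\theta)$ for Jaccard, and $\theta'=\theta$ otherwise.

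For a graph on $n$ vertices, take $\ell=\lceil n/(1-\theta')\rceil$ and $c=\lceil\theta'\ell\rceil-1$, so that $\ell-c>n$. Give each vertex $c$ common tokens, one token for each incident edge, and private tokens up to size $\ell$. This proves (G1). A set of unused tokens proves (G2). □

By (G1), reductions for generic similarities may prescribe the similarity graph freely. Our lower bounds on the number of changes allow arbitrary update values from $U$.

### A.1 Two reduction schemes

We reduce from a list colouring problem. Take a CNF formula without tautological clauses.

- Each propositional variable $x$ occurring in it gives a *left* vertex with list $\{x,\neg x\}$.
- There is one more left vertex $z$, with list $\{1,2\}$.
- Each clause gives a *right* vertex, adjacent to $z$ and to its variables. Its list consists of its literals and the colour 1.

A proper colouring always exists: give $z$ colour 2 and all clauses colour 1. Reading the colour of $x$ as its false literal, some proper colouring gives $z$ colour 1 iff the formula is satisfiable.

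A *conflict* is a triple $q=(u,v,c)$, where $uv$ is an edge, $u$ is its left end, and $c$ is in both lists. Each edge has exactly one conflict.

A *junk* value occurs in only one cell of the initial instance. A *bundle* is a set of tuples of one predicate, called its copies. Copies have equal values except where stated.

**Lemma 6.** Consider an instance made of bundles with $N$ copies each. For each vertex $v$ it has an $R$-bundle $r_v$, an $S$-bundle $s_v$ and a designated sort $\sigma_v$.

The $\sigma_v$-cells of $r_v$ and $s_v$ are *soft*. They hold junk, except that one $\sigma_v$-attribute of $s_v$ holds a special value $\langle v,c\rangle$ three times for each $c$ in the list of $v$. The value $\langle z,1\rangle$ occurs four times instead. Special values occur nowhere else.

Every other attribute of a bundle is *firm*, and holds either one value or two values in equal shares. Call a resolved instance *tight* if each firm attribute of each bundle ends with one of its initial values. Suppose that:

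(a) every first step makes the copies in each bundle identical;

(b) for each proper colouring $\kappa$, some tight resolved instance has $\langle v,\kappa(v)\rangle$ in the soft cells of every $v$;

(c) in each tight resolved instance, the soft cells of $v$ share a value $x_v$, and no conflict $(u,v,c)$ has both $x_u=\langle u,c\rangle$ and $x_v=\langle v,c\rangle$.

Then, for a suitable polynomially bounded $N$, the value $\langle z,1\rangle$ is a resolved answer for an attribute of $\sigma_z$ iff the formula is satisfiable.

*Proof.* By (a) and (F3), each attribute of a bundle ends with one value. All tight instances change the same number of firm cells, and any other resolved instance changes at least $N/2$ more. At most four cells survive in each soft attribute of a bundle. So for large enough $N$, all MRIs are tight.

With $n$ vertices, a proper colouring keeps $3n$ soft cells, or $3n+1$ if $z$ has colour 1. If some $x_v$ is not of the form $\langle v,c\rangle$, at most $3n-1$ are kept. The claim follows from (b) and (c). □

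For the second scheme, fix an MD $m$ and a sort $\rho$ that it writes. A *layout* has disjoint connected bipartite graphs $P_v$ on tuples, one for each vertex $v$. Their edges are *early*.

For each conflict $q=(u,v,c)$, the layout has a further bundle $s_q$ of two $S$-tuples. It is joined by *late* edges to non-empty sets of $R$-tuples $r_{q,u}\subseteq P_u$ and $r_{q,v}\subseteq P_v$. All these sets are pairwise disjoint. Put $Q_q=s_q\cup r_{q,u}\cup r_{q,v}$. There may also be tuples without edges.

The $\rho$-cells are filled as follows.

- In $s_q$ they hold the colour $c$.
- In the sets $r_{q,\cdot}$ they hold a new value $\delta$. These sets are large enough that $\delta$ is the unique most frequent $\rho$-value of $Q_q$.
- Each $P_v$ contains an $S$-bundle $s_v$, with two copies holding each colour in the list of $v$.
- All other $\rho$-cells hold junk.

A run is *orderly* if $m$ matches exactly the early edges initially, and exactly the late edges after every step. Let $\beta$ be the number of $\rho$-cells changed by giving $\delta$ to each $Q_q$, and a colour from the list of $v$ to the rest of each $P_v$.

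**Lemma 7.** Suppose that $m$ does not read $\rho$, that the other cells evolve independently of the $\rho$-cells, and that every MRI results from an orderly run. Then colour 2 is a resolved answer for an $S$-attribute of $\rho$ iff the formula is unsatisfiable.

*Proof.* The first step gives the $\rho$-cells of $P_v$ an arbitrary value $y_v$. The second gives those of $Q_q$ a common value. That value is arbitrary unless $y_u=y_v=c$, in which case it remains $c$. No $\rho$-cell changes later.

Hence at least $\beta$ of these cells change, and exactly $\beta$ can be achieved iff $y$ is a proper colouring. Since one exists, these outcomes are exactly the $\rho$-parts of the MRIs. Colour 2 survives iff $y_z=2$. □

### A.2 Irregular sets

**Proof of Theorem 1.** Let $g$ be inclusion-minimal among the guards of irregular MDs. Let $\mathcal N$ be the set of irregular MDs with guard $g$.

Call a sort *global* if its writer is regular and has guard contained in $g$. Thus an MD with guard contained in $g$ either writes only global sorts or belongs to $\mathcal N$. A non-guard atom is *local* if it involves no global sort.

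In Cases 1 and 2, all global sorts hold a value $o$, similar to every value in the construction. By (F2), their writers can be ignored. In these two cases, distinct values are dissimilar unless stated otherwise.

**Case 1: every member of $\mathcal N$ has a local atom, and some member has no local one-sided atom.**

For members of the latter kind, let $L(m)$ be the set of ordered pairs of sorts in their local atoms. Choose $m$ with $|L(m)|$ least, and fix $(\sigma,\tau)\in L(m)$. We apply Lemma 6 with $\sigma_v=\sigma$ for left vertices and $\sigma_v=\tau$ for right vertices.

Call $r_v\cup s_v$ a *block*. It has a private value for each unchangeable attribute. It also has one private value, shared by $r_v$ and $s_v$, for each non-global sort other than $\sigma_v$. All values within a block are similar. For each conflict $(u,v,c)$, we also make similar:

1. $r_u[A]$ and $s_v[B]$, for each atom $R[A]\approx S[B]$ in $g$;
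2. all $\sigma'$-values of block $u$ and all $\tau'$-values of block $v$, for each $(\sigma',\tau')\in L(m)\setminus\{(\sigma,\tau)\}$;
3. $\langle u,c\rangle$ and $\langle v,c\rangle$.

Call this instance $D$. For a proper colouring $\kappa$, let $D_\kappa$ put $\langle v,\kappa(v)\rangle$ in the soft cells of each $v$.

We claim that in $D$ and $D_\kappa$, no writer $m'$ of a non-global sort matches across blocks. Similarities of kind 3 play no role: in $D$ both values occur only in $S$, and in $D_\kappa$ they do not both occur. Across blocks, no guard atom outside $g$ holds, and no local one-sided atom holds. So $m'$ would be a member of $\mathcal N$ without local one-sided atoms. Moreover, $L(m')$ would be contained in $L(m)\setminus\{(\sigma,\tau)\}$ or in its converse. This contradicts the choice of $m$.

Within a block, every MD matches. This gives (a). It also gives (b), since $D_\kappa$ is stable and is reached in one step.

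For (c), the writer of $\sigma_v$ reads only firm cells of block $v$. It therefore still matches there in a tight instance. If both special values of a conflict were chosen, $m$ would match $(r_u,s_v)$. The sorts written by $m$ differ from $\sigma$ and $\tau$, so they hold different firm values in the two blocks. This contradicts stability.

**Case 2: every member of $\mathcal N$ has a local one-sided atom.**

Let $O(m)$ be the set of pairs (sort, unchangeable attribute) in the local one-sided atoms of $m$. Choose $m\in\mathcal N$ with $O(m)$ inclusion-minimal, and fix $(\sigma,V)\in O(m)$. By symmetry, assume $V$ belongs to $S$.

Let $w$ be the writer of $\sigma$. Let $\mathcal Y$ be the set of sorts written by those $m'\in\mathcal N$ with $O(m')=O(m)$. Since there are no self-loops, no sort in $O(m)$ belongs to $\mathcal Y$.

We apply Lemma 6 with all $\sigma_v=\sigma$, adding an $S$-bundle $s_q$ for each conflict $q=(u,v,c)$. Each bundle has a private value for each unchangeable attribute and each firm non-global sort, with two exceptions:

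- $r_v$ and $s_v$ share their firm values for sorts outside $\mathcal Y$;
- on the sorts in $\mathcal Y$, half the copies of $s_q$ hold the values of $r_u$, and half hold those of $r_v$.

All values in changeable cells are mutually similar. We also make similar:

1. the values of $r_v$ and $s_v$ compared by each atom of $w$;
2. for $y\in\{u,v\}$, the values of $r_y$ and $s_q$ compared by each guard or one-sided atom of $m$ whose $R$-attribute is outside $\sigma$;
3. for each $(\sigma,V')\in O(m)$ with $V'$ in $S$, the value $s_q[V']$ and each of $\langle u,c\rangle$, $\langle v,c\rangle$ and the junk values of $r_u$.

Consider the initial instance. Consider also any instance obtained from it by choosing a special value for each vertex, and giving each $s_q$ the $\mathcal Y$-values of one of its ends. In all of them, the writers of non-global sorts match as follows.

- The pair $(r_v,s_v)$ is matched by $w$. It is matched by no writer of a sort in $\mathcal Y$, because the atoms for $(\sigma,V)$ fail.
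- For an end $y$ of $q$, the pair $(r_y,s_q)$ satisfies exactly the guard atoms in $g$. Its true local one-sided atoms all come from $O(m)$. By minimality, it is matched exactly by the writers of $\mathcal Y$ if the $\sigma$-values of $r_y$ are similar to $s_q[V]$, and by none otherwise.
- No other pair satisfies a guard atom or a local one-sided atom. So no other pair is matched.

Initially, then, each $s_q$ is matched with its left end alone. This gives (a).

For (b), let the first step choose the values $\langle v,\kappa(v)\rangle$, and give each $s_q$ the $\mathcal Y$-values of its left end. Now $r_y$ matches $s_q$ only if $\kappa(y)$ is the colour of $q$. Since $\kappa$ is proper, each $s_q$ has at most one partner. The second step gives it that partner's $\mathcal Y$-values. The result is stable and tight.

For (c), $w$ reads only firm cells of $r_v$ and $s_v$, so it still matches them. If both special values of $q$ were chosen, $m$ would match $s_q$ with both $r_u$ and $r_v$. Their $\mathcal Y$-values differ, which contradicts stability.

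**Case 3: some $m\in\mathcal N$ has no local atom.**

Since $m$ is not a source, it reads a global sort. Hence $g\ne\emptyset$. Fix a sort $\rho$ written by $m$. Neither $m$ nor any regular MD reads $\rho$.

Take the layout in which $P_v$ joins $s_v$ to the bundles $r_{q,v}$ and has no other tuples. Add an $S$-bundle $p$, the *pin*, with more copies than there are cells outside it. Unchangeable attributes have private values in each bundle. Early pairs, late pairs and pairs $(r,p)$ satisfy exactly the guard atoms in $g$. Other pairs satisfy none.

In this case, two values are similar whenever at least one of them occurs in a changeable cell, except as listed below. Sorts not mentioned hold a constant $o$.

*Case 3a: an atom of $m$ compares a global sort $\tau$ with an attribute $B$ outside the global sorts.*

By symmetry, assume $B$ belongs to $S$. If $B$ is changeable, the atom is a cross atom, so the writer of $B$ is a source. Its guard is not contained in $g$, so it never matches. In that event, give the sort of $B$ a private value in each bundle.

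The $\tau$-cells hold $b$ in the pin and $a$ elsewhere. The exceptional dissimilarities are

$$a\not\approx s_q[B],\qquad b\not\approx s_v[B],\qquad a\not\approx p[B],\qquad b\not\approx p[B].$$

Every sort read by the writer of $\tau$ holds $o$. So all $\tau$-cells form one link class, which receives its final value in the first step.

Initially, $m$ matches exactly the early edges. If the first step chooses $b$, the run is orderly and the pin is unchanged. Any other choice changes every copy of the pin, which costs more. Lemma 7 applies.

*Case 3b: every non-guard atom of $m$ has both attributes in global sorts.*

As $m$ is irregular, it reads a sort $\sigma$ whose writer $w$ has a pair $\{\tau',\tau\}\in X(w)\setminus X(m)$. Name these sorts so that an atom of $w$ has $\tau'$ on the $R$-side and $\tau$ on the $S$-side. Both are source sorts. The sort $\sigma$ is not, so all atoms of $m$ on $\sigma$ are aligned.

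Fill these sorts as follows.

| | $r_{q,v}$ | $s_v$ | $s_q$ | $p$ |
|---|---|---|---|---|
| $\tau'$ | $b'$ | $b'$ | $b'$ | $b'$ |
| $\tau$ | $a$ | $b$ | $a$ | $b$ |
| $\sigma$ | junk | $e$ | $e'$ | $e''$ |

We make $b\not\approx b'$. We also make each of $e'$ and $e''$ dissimilar to every other $\sigma$-value.

Initially, $m$ matches exactly the early edges and $w$ exactly the late ones. The $\tau$-cells again form one class.

Suppose the first step gives that class the value $b$. Then $w$ never matches again. So the $\sigma$-cells of each $Q_q$ keep the common value received in the first step, and $m$ matches the late edges from then on. Hence each $Q_q$ ends with one $\rho$-value. The copies of $s_v$ end identical by (F3). At least $\beta$ of the $\rho$-cells therefore change.

The number of changed $\sigma$-cells is least exactly when every $Q_q$ receives $e'$. Such runs are orderly, leave the pin unchanged, and can attain $\beta$. A first step that does not choose $b$ changes every copy of the pin and costs more. So every MRI results from an orderly run, and Lemma 7 applies. □

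### A.3 Regular sets

**Proof of Lemma 2.** (a) The matches of a source never change. So each variable receives its final value in the first step.

If a gate $(m,K)$ is off, a cross atom fails throughout $K$ after that step. Only the initial links of $m$ then act in $K$.

If the gate is on, we show by induction on regularity that $m$ finally matches every pair in $K$ satisfying $g(m)$. Its cross atoms hold. For an aligned atom, let $w$ be the writer of its sort. Either $w$ is a source, or the gate of $w$ containing $K$ is on, because $X(w)\subseteq X(m)$. So $w$ finally matches the pair, and stability makes the two compared values equal. Now (F1) gives (a).

(b) At each step, give every non-uniform link class the target value of the variable or group containing it. Until stability is reached, the number of cells holding their target increases. So the process terminates.

Variables and groups of off gates have their targets after the first step. A group of an on gate is finally uniform by (a). One of its cells has held the target throughout, so the whole group ends with it. □

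**Proof of Lemma 3.** (a) Let $D$ have $n$ cells, and let the query concern value $a$ in column $A$. Define the *price* of a cell as $n+1$ if it is changed, plus 1 if it lies in column $A$ and ends with $a$. Then $a$ is a resolved answer iff the least total price of a resolved instance is not divisible by $n+1$.

A cheapest common value for a group occurs in that group initially. By Lemma 2, each gate therefore contributes a computable least price when on, and another when off. The first is at least the second. Indeed, the off-groups are disjoint subsets of the on-groups, and leaving a cell unchanged is never dearer than changing it. Take the difference as the penalty.

Replacing a non-candidate value of a variable $x$ by $\bot_x$ does not raise the price of its cells, and can only turn gates off. Thus the least price is a computable constant plus the optimum of an input of $\mathit{Choice}(M)$.

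(b) Realize the skeleton with distinct values in all unchangeable cells. A *leaf* for a $g$-component is a new $S$-tuple that satisfies exactly $g$ with one $R$-tuple of that component, and no guard atom with any other tuple. Adding leaves neither creates nor joins components.

Let $L$ exceed the sum of all costs and penalties by 2. For each candidate $c$ of $(\sigma,K)$, add $L-\mathrm{cost}(c)$ leaves for $K$, each holding $c$ in one $\sigma$-cell. Candidates have the prescribed similarities. All other cells of source sorts hold junk dissimilar to everything else.

For a gate $(m,K)$ with penalty $\pi$, add $\pi$ leaves for $K$, each holding junk in one cell written by $m$. All other cells of non-source sorts hold $o$.

No cross atom holds initially, since its $R$-side holds junk. So a gate causes no changes when off, and a minimum of exactly $\pi$ changes when on. Choosing $c$ keeps $L-\mathrm{cost}(c)$ cells of its variable. Any value other than the given candidates keeps at most one, and is never optimal by the choice of $L$.

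By Lemma 2, the MRIs therefore realize exactly the optimal assignments. In an MRI, $c$ occurs in a column of $\sigma$ iff its variable chooses it. □

**Proof of Lemma 4.** Let $\{\sigma,\tau\}\in X(m)$ have incomparable guards. For each edge $e=uv$ of the colouring graph, create a pair $(r_e,s_e)$ satisfying exactly $g(m)$. Let $r_e$ satisfy exactly $g(\sigma)$ with a tuple $s_u$, and exactly $g(\tau)$ with a tuple $s_v$.

The $\sigma$-variables then correspond to left vertices, the $\tau$-variables to right vertices, and the gates of $m$ to edges. Give these variables the candidates $\langle v,c\rangle$, similar exactly along conflicts. Give all other variables one candidate. Gates of $m$ have penalty 1, and all other penalties and costs are 0.

The optimal assignments are the proper colourings. By Lemma 3(b), $\langle z,2\rangle$ is a resolved answer iff the formula is unsatisfiable. □

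**Proof of Lemma 5.** We omit the superscript $F$. Each $\Gamma_d$ meets the hypotheses of the Fact, by (i) and (v).

*If $\Gamma_4$ satisfies (W), so does $\Gamma_d$ for every $d\ge4$.* Let $f$ be an operation of arity 3 or 4 occurring in a fractional polymorphism of $\Gamma_4$. We define an operation $\hat f$ on the labels of $\Gamma_d$.

If the arguments do not all have the same type, $\hat f$ returns the one with least $\nu$. Otherwise they use at most four indices for each sort. Rename those indices $1,2,\dots$ in increasing order, and transport $T$ accordingly, leaving unused indices unrelated. Apply $f$ and rename back. This is possible because $f$ preserves the relations (i), so its result has the same type and involves only used indices.

In particular, $\hat f$ preserves the relations (i). The renaming commutes with restriction, so $\hat f$ preserves the relations (iv). On labels with the used indices, each function (ii) or (iii) becomes zero or a function of the same kind in $\Gamma_4$. On a single type, $\nu$ is a constant plus a non-negative combination of functions (ii). On mixed types, $\hat f$ minimizes $\nu$.

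Hence $f\mapsto\hat f$ sends fractional polymorphisms to fractional polymorphisms. The renaming depends only on the set of arguments, so idempotence and the identities in (W) are preserved.

*Suppose (W) holds.* Given an input of $\mathit{Choice}_F(M)$, let $d\ge4$ bound the number of candidates per variable, and number those candidates. Create a node for each guard $g$ and each $g$-component. Its type records the similarities among the candidates of the variables it determines.

Constraints (i) restrict each node to actual candidates. Constraints (iv) join each component to those that contain it for smaller guards. The feasible labellings then correspond to the assignments. Repeated constraints (ii) and (iii) express the costs and penalties.

By the Fact, the Sherali–Adams program gives the optimum. Its unknowns are indexed by labellings of constraint scopes and of sets of at most three nodes. Unknowns involving labels excluded by (i) are forced to zero and can be omitted. Only polynomially many labels per node remain, since $M$ is fixed. So the program has polynomial size, although $d$ depends on the input.

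*Suppose (W) fails.* Then $\mathrm{VCSP}(\Gamma_4)$ is NP-hard, and we reduce it to $\mathit{Choice}_F(M)$. Nodes occurring in no constraint (i)–(iv) are optimized separately. If a node is forced into two types, the input is infeasible. Otherwise each remaining node $v$ has a type $(g_v,T_v)$.

Create a pair $(r_v,s_v)$ satisfying exactly $g_v$. For each constraint (iv) from $v$ to another node $u$, let $(r_v,s_u)$ satisfy exactly $g_u$. Two nodes lie in the same $g(\sigma)$-component exactly when a path of constraints (iv) identifies their $\sigma$-indices. So labellings satisfying (iv) correspond to assignments of indices to the variables.

Let $\{\sigma,\tau\}$ be compared by a cross atom, with $g(\sigma)\subseteq g(\tau)$. All nodes in one $g(\tau)$-component have the same relation $T_v(\sigma,\tau)$. Use it as the similarity between the candidates of that $\tau$-variable and those of the $\sigma$-variable it determines.

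Finally, constraints (i) delete candidates, and the input is infeasible if a variable has none left. Constraints (ii) and (v) give costs, up to an additive constant. Constraints (iii) give penalties. □

**Proof of Theorem 2.** If all three conditions hold, $M$ is easy by Lemmas 5 and 3(a). If condition 1 or 2 fails, $M$ is hard by Theorem 1 or Lemma 4.

Suppose only condition 3 fails. Take an inclusion-minimal $F$ for which $\Gamma_4^F$ fails (W). It is non-empty: for $F=\emptyset$ each type has one label, and choosing the argument with least $\nu$ witnesses (W). Fix $\sigma\in F$ and an attribute $A\in\sigma$. We solve the NP-hard problem $\mathit{Choice}_F(M)$ with an oracle for $A$ alone.

Take a $\sigma$-variable and one of its candidates $c$. Double all costs and penalties, and add 1 to the costs of the variable's other candidates. Some optimum of the original input uses $c$ iff every optimum of the modified input does. By Lemma 3(b), the oracle decides this.

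Keep one such candidate, delete the variable's other candidates, and repeat for each $\sigma$-variable. The optimum is unchanged. The remaining input belongs to $\mathit{Choice}_{F\setminus\{\sigma\}}(M)$, which is in PTIME by minimality and Lemma 5. □

**Proof of Corollary 1.** All the hard cases listed are irregular. For the easy cases, use Lemma 3(a). Without cross atoms, every gate is on and the variables are independent. For a regular linear pair, the choice problem splits over the $g(m_1)$-components, and each has a fixed number of variables. □

### A.4 Height

**Proof of Theorem 3(a).** We minimize the price defined in the proof of Lemma 3(a). Every match of $m_2$ is a match of $m_1$, so the components of the match graph of $m_1$ are independent. Fix one. Let $Y$ contain the queried value and all explicitly given values of the instance.

The first step fixes a tuple $\bar x$ of final values, one for each sort of $m_1$. Only its pattern over $Y$ matters.

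Let $h$ be the height. If the neighbourhoods of $\approx$ shatter $y_1,\dots,y_n$, these values have a common neighbour. Each $y_i$ also has a neighbour similar to none of the others. This gives a staircase in one component, so $n\le h$. By the Sauer–Shelah lemma [8], the neighbourhoods have $O(|Y|^h)$ traces on $Y$. There are thus polynomially many patterns, and we try all that the first step allows.

Once $\bar x$ is fixed, $m_2$ has a match graph $H_0$ initially and $H_1$ afterwards. Let $Z$ be a connected component of $H_0\cup H_1$. We claim that $Z$ contains at most $c$ non-trivial components of $H_1$, where $c$ depends only on $h$ and $m_2$.

For each atom of $m_2$, the values it compares on the $H_1$-edges of $Z$ lie in one component of $\approx$. For a guard atom, this follows from the connectivity of $Z$. For any other atom, one of the two values is a fixed entry of $\bar x$.

Choose an edge $(r_i,s_i)$ from each non-trivial $H_1$-component in $Z$. Colour each pair $i<j$ by an atom that fails on $(r_i,s_j)$. A monochromatic set of $h+1$ indices would give a staircase of length $h+1$ in one component. Ramsey's theorem now proves the claim, as in [3, Lemma 4].

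No MD reads the sorts written by $m_2$. So we may treat each such sort $\rho$, and each $Z$, separately. Partition the $\rho$-cells of $Z$ into *parts*: the initial link classes and the remaining single cells. After the first step, a part $P$ has a value $y_P$. It is arbitrary if $P$ was non-uniform, and fixed otherwise.

There are at most $c$ later link classes $Q$. Such a class can end with value $z_Q$ iff either two parts meeting it have different values, or some part meeting it has value $z_Q$. Thus at most two parts certify each $z_Q$.

Enumerate the certifying parts, their values, and the values $z_Q$. Only equalities matter here, so $Y$ and $3c$ new values suffice. Optimize every other part independently, over its cells outside the classes $Q$. This takes polynomial time. □

**Lemma 8.** If $\approx$ has infinite height, then at least one of the following holds.

(α) There are arbitrarily long induced paths.

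(β) There are arbitrarily long staircases with a value $w$ similar to every $x_i$. Moreover, the truth value of $x_i\approx y_j$ is the same for all $i>j$ in all of them.

*Proof.* If (α) fails, the components have bounded diameter. Let $e$ be least such that arbitrarily long staircases have all their $x_i$ within distance $e$ of some value. The $x_i$ are distinct, so $e\ge1$.

Choose $z_i\approx x_i$ within distance $e-1$ of that value. Colour each pair $i<j$ by whether $z_i\approx x_j$. A homogeneous set of the negative colour makes the pairs $(z_i,x_i)$ a staircase. By the minimality of $e$, such sets have bounded size.

Ramsey's theorem therefore gives arbitrarily large homogeneous sets of the positive colour. The first $z_i$ of such a set serves as $w$. A second application of Ramsey's theorem, followed by keeping a colour that occurs for unbounded lengths, gives the last assertion. □

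**Proof of Theorem 3(b).** We build a layout for $m_2$ and $\rho=\{R[C],S[E]\}$, together with a pin as in Case 3. Fix values $a\not\approx b$.

All $K$-cells hold one value. The $A$-cells and $F$-cells hold $a$, except that the pin holds $b$. Attribute $B$ holds $b$ in the bundles $s_q$, and $a$ elsewhere.

It suffices to choose the $G_i$-values so that their four atoms hold together exactly on the edges of the layout. Choosing $b$ in the first step then gives an orderly run that leaves the pin unchanged. Every other choice costs more. So Lemma 7 applies.

In case (β), take a sufficiently long staircase, of length $n$. Encode $i$ by $(x_i,x_{n+1-i})$ in $R$, and by $(y_i,y_{n+1-i})$ in $S$. Two codes are similar in both coordinates iff they encode the same number. Number the vertices and conflicts, and assign:

| | $G_1,G_2$ | $G_3,G_4$ |
|---|---|---|
| $r_{q,v}$ | code of $v$ | code of $q$ |
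| $s_v$ | code of $v$ | $(w,w)$ |
| $s_q$ | $(w,w)$ | code of $q$ |
| pin | an unused code | $(w,w)$ |

This realizes the layout of Case 3.

In case (α), identify the vertices of a long induced path with integers, so that $i\approx j$ iff $|i-j|\le1$. Keep $G_4$ constant and use $G_1,G_2,G_3$ as coordinates. Number the left vertices within $[n]$, and likewise the right vertices.

- For a left vertex $u$, the graph $P_u$ has an $R$-tuple and an $S$-tuple at each point $(i,4u,0)$ with $0\le i\le4n+1$.
- For a right vertex $v$, the graph $P_v$ has such tuples at each point $(4v,j,2)$ with $0\le j\le4n+1$.
- In each of these graphs, one $S$-tuple is replaced by the bundle holding the colours.
- For $q=(u,v,c)$, the bundle $s_q$ lies at $(4v,4u,1)$. Its three $R$-neighbours on each of the two lines form $r_{q,u}$ and $r_{q,v}$.
- The pin lies at $(0,0,4)$.

Each line is connected, different lines are non-adjacent, and the pin has no $R$-neighbour. The sets $r_{q,\cdot}$ are disjoint, and each $Q_q$ holds $\delta$ six times and its colour twice. So this is a layout.

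In both cases the table is computable in polynomial time. In case (α), so is the instance itself, whenever the path is. □
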